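# The Price of Lookahead in Sequential Prediction with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In the injection model of Goel, Hanneke, Moran and Shetty, an adversary inserts correctly labeled examples into an i.i.d. stream, and the learner may abstain on the inserted examples for free. When the marginal is known, every class of VC dimension $d$ can be learned over $T$ rounds with error $O(d\log T)$. This guarantee assumes that the adversary sees each clean example no earlier than the learner does.

We determine what happens when the adversary sees the next $L$ clean examples in advance. For every $2\le d\le T$, the minimax error is
$$\Theta\big(\min\{T,\ dL+d\log(eT/d)\}\big).$$
The term $dL$ is paid in abstentions, and a learner cannot avoid it without making $\Omega(T)$ mistakes. With unlimited lookahead, there is a class of VC dimension 2 on which no learner beats random guessing, although the marginal is known and the target is fixed before the data are drawn. Classes of VC dimension 1 have logarithmic error for every $L$. The main technical contribution is a way to hide future clean examples inside injected ones while keeping the VC dimension small.

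## 1 Introduction

Realizable sequential prediction is governed by the VC dimension on i.i.d. data, and by the often infinite Littlestone dimension on adversarial data [Lit88]. Goel, Hanneke, Moran and Shetty [GHMS23] showed that abstention preserves the i.i.d. behavior under any number of clean-label injections. Their learner pays for every mistake, but pays for an abstention only when the example is clean. Given the marginal, it has error logarithmic in the horizon on every VC class.

Their protocol makes the adversary act without seeing the next clean example. An attacker who can insert items into a stream, however, can often read the items waiting in it. A compromised message queue is one example. Such an attacker need not alter, drop or reorder any clean example, and it still cannot lie about labels. It only learns the clean data a little earlier than the learner. This leads to the question:

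> *If the learner knows the distribution, what does the adversary gain by knowing the sample?*

There is reason to expect that it gains little. A learner who knows the marginal has no estimate of it that could be poisoned. Moreover, VC classes remain learnable in two related offline models whose adversaries see the whole clean sample [GKKM20, LPS26]. We show that in the sequential model each example of lookahead costs $\Theta(d)$ errors, until learning becomes impossible.

### 1.1 Main Contributions

- We extend the injection model with a lookahead parameter $L$ and determine its minimax error, up to universal constants, jointly in $d$, $L$ and $T$ (Theorem 3.1).
- We give a learner with $O(d\log(eT/d))$ mistakes and $O(d(L+1))$ expected abstentions on clean examples. It does not need to know $L$ (Theorem 5.1).
- For every $d\ge2$, we give a class on which any learner with at most $T/4$ expected mistakes has $\Omega(\min\{T,dL\})$ expected clean abstentions. For $L\ge T$, every learner has expected error exactly $T/2$ against our adversary (Theorem 6.1).
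- We show that dimension 2 is the threshold. Every class of VC dimension 1 has error $O(\log T)$ under unlimited lookahead (Theorem 4.1).

### 1.2 Related Work

**Injections with a known marginal.** The learner of [GHMS23] makes $O(d^2\log T)$ mistakes and $O(d)$ expected clean abstentions. Blanchard, Edelman, Goel, Narayanan and Yu [BEGNY26] improved this to $O(d\log T)$ mistakes and $O(1)$ expected clean abstentions, using a weighted sum of shattering probabilities. Both results concern $L=0$. Our general learner is a reweighted variant of the one in [BEGNY26]. The new part is its analysis under lookahead, which divides time into epochs resembling the levels of [GHMS23].

**Injections with an unknown marginal.** Edelman and Goel [EG26] and Yu and Blanchard [YB26] proved $\Omega(\sqrt T)$ lower bounds at VC dimension 1, and [BEGNY26] found the optimal tradeoff against oblivious adversaries. These lower bounds work by concealing the marginal, whereas ours disclose it. The attackability arguments of [GHMS23, EG26] do let injections depend on the clean point being attacked, but they apply to special classes and give polynomial rates. Montasser [Mon26] uses brackets as abstaining experts, an idea that also appears in our warm-up.

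**Adversaries who see the sample.** In the transductive model of [GKKM20], the adversary sees the clean test set, but the learner also receives all test points at once. In the monotone model of [LPS26], the adversary sees the training sample and error is measured on a fresh point. Finite VC dimension suffices in both. Blum, Hanneke, Qian and Shao [BHQS21] give impossibility results for clean-label poisoning aimed at a known test point, for batch learners that cannot abstain.

## 2 Preliminaries

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ be a hypothesis class and $\mathcal D$ a distribution on $\mathcal X$. For $V\subseteq\mathcal F$, write $V^{x\to y}=\{f\in V:f(x)=y\}$. Logarithms are natural unless a base is shown.

**Definition 2.1 (Shattering).** A class $V$ *shatters* a $k$-tuple if it realizes all $2^k$ labelings of the tuple. In particular, $V$ shatters the empty tuple exactly when $V\neq\emptyset$. The VC dimension is the largest length of a shattered tuple. Following [GHMS23], let $\rho_k(V)$ be the probability that $V$ shatters a tuple drawn from $\mathcal D^{\otimes k}$.

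For upper bounds we make the usual assumption that the events involved are measurable, which is automatic for a countable class of measurable functions. Our lower-bound classes have parameters and instances in standard Borel spaces, so conditional distributions exist. Conditioning on a random hypothesis means conditioning on its parameter.

## 3 Lookahead Framework

### 3.1 Protocol

The learner knows $\mathcal F$, $\mathcal D$ and $T$. Both players may randomize.

> **Protocol 1: Injections with lookahead $L$**
>
> The adversary fixes $f^\star\in\mathcal F$. Nature then draws $z_1,z_2,\ldots$ independently from $\mathcal D$.
>
> For $t=1,\ldots,T$, with $i$ clean examples released so far:
> 1. The adversary sees the past interaction and $z_{i+1},\ldots,z_{i+L}$.
> 2. It either releases $x_t=z_{i+1}$ and sets $c_t=0$, or injects any $x_t\in\mathcal X$ and sets $c_t=1$.
> 3. The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\bot\}$, where $\bot$ is an abstention.
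> 4. The learner sees $y_t=f^\star(x_t)$. It never sees $c_t$.

The case $L=0$ is the known-marginal model of [GHMS23]. Any $L\ge T$ amounts to unlimited lookahead.

### 3.2 Objective

We use the objective of [GHMS23], namely $\mathsf{Error}=\mathsf{Mis}+\mathsf{Abs}$, where
$$\mathsf{Mis}=\sum_{t=1}^T\mathbf 1[\hat y_t=1-y_t],\qquad \mathsf{Abs}=\sum_{t=1}^T\mathbf 1[c_t=0,\ \hat y_t=\bot].$$
The minimax error is
$$\mathcal E(d,L,T)=\sup_{\substack{\mathcal F,\ \mathcal D\\ \mathrm{VCDim}(\mathcal F)\le d}}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E[\mathsf{Error}].$$

**Theorem 3.1.** *For all integers $L\ge0$ and $1\le d\le T$, with universal implied constants,*
$$\mathcal E(d,L,T)=\begin{cases}\Theta(\log(eT)) & \text{if } d=1,\\[2pt] \Theta\big(\min\{T,\ dL+d\log(eT/d)\}\big) & \text{if } d\ge2.\end{cases}$$

We assemble the proof in Section 6.4.

## 4 Warm-up: Classes of VC Dimension 1

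Without lookahead, it is enough for the learner to abstain on a set of small measure in each round. With lookahead, the adversary may steer that set onto the waiting examples. In dimension 1 we can prevent this by keeping all abstentions inside one set that the injections cannot move.

**Theorem 4.1.** *If $\mathrm{VCDim}(\mathcal F)\le1$, there is a learner that, for every $L$, satisfies*
$$\mathsf{Mis}\le\log_{4/3}(2T+1)\qquad\text{and}\qquad\mathbb E[\mathsf{Abs}]\le2.$$

*Proof.* We use the tree structure of these classes (see [BD15]). Fix $f_0\in\mathcal F$ and let $E_x=\{f\in\mathcal F:f(x)\ne f_0(x)\}$. Any two sets $E_x,E_{x'}$ are nested or disjoint, since otherwise $(x,x')$ is shattered.

Hence $\mathcal F$ has a linear order in which every $E_x$ is an interval. For finite $\mathcal F$, a depth-first traversal of the containment forest gives such an order. The general case follows by compactness, since each constraint involves three hypotheses. Every point $x$ thus determines at most two cuts of the order, one at each end of $E_x$.

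The learner draws $T$ points of its own from $\mathcal D$. Their cuts divide $\mathcal F$ into at most $2T+1$ intervals, called *cells*. A point *splits* a cell if two members of the cell disagree on it. Each point splits at most two cells.

Initially all cells are active. Given $x_t$, each active cell that is not split votes for its common label. The learner predicts the majority vote, and abstains if there are no votes. It then deactivates the cells that voted incorrectly.

The cell of $f^\star$ always remains active. With $m$ active cells, a mistake deactivates at least $\max\{1,(m-2)/2\}\ge m/4$ of them. This proves the mistake bound.

The learner abstains only on points that split the cell of $f^\star$. Among any $T+1$ points, at most two split the cell of $f^\star$ defined by the other $T$. Indeed, such a point must have, on one side of $f^\star$, a cut strictly closer to $f^\star$ than every cut of the other points on that side. By exchangeability, each $z_i$ splits the cell of $f^\star$ with probability at most $2/(T+1)$. Only $z_1,\ldots,z_T$ can be released, so $\mathbb E[\mathsf{Abs}]\le2$. ∎

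## 5 A Shattering-based Learner for General VC Classes

For general classes, we let the set containing the abstentions move, but only $O(d)$ times. Each move can capture at most the $L$ examples that are waiting at that moment.

Let $R=eT/d$ and $w_k=(dR^2)^k/k!$. Define
$$\Phi(V)=\sum_{k=0}^d w_k\,\rho_k(V),\qquad \Psi(V,x)=\sum_{k=0}^{d-1}w_k\Pr_{Z\sim\mathcal D^{\otimes k}}\big[V\text{ shatters }(Z,x)\big].$$
Both quantities can only decrease when $V$ shrinks. The function $\Phi$ is the potential of [BEGNY26], with factorial weights in place of geometric ones.

> **Algorithm 1: Shattering-based learning**
>
> Set $V_1=\mathcal F$. For $t=1,\ldots,T$:
> 1. If $\Psi(V_t,x_t)\ge\Phi(V_t)/2$, abstain.
> 2. Otherwise, predict a label $y$ maximizing $\Phi(V_t^{x_t\to y})$.
> 3. After a mistake, set $V_{t+1}=V_t^{x_t\to y_t}$. In all other rounds, set $V_{t+1}=V_t$.

**Theorem 5.1.** *Let $\mathrm{VCDim}(\mathcal F)\le d$, where $1\le d\le T$. Against any adversary with lookahead $L$, Algorithm 1 satisfies*
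$$\mathsf{Mis}\le 11\,d\log(eT/d)\qquad\text{and}\qquad \mathbb E[\mathsf{Abs}]\le 3dL+d.$$

We first record the properties of the potential. Part (b) is the inclusion–exclusion step of [GHMS23].

**Lemma 5.2.** *For every nonempty $V\subseteq\mathcal F$:*

*(a) $1\le\Phi(V)\le R^{3d}$.*

*(b) $\Phi(V^{x\to0})+\Phi(V^{x\to1})\le\Phi(V)+\Psi(V,x)$ for every $x$.*

*(c) $\mathbb E_{x\sim\mathcal D}\,\Psi(V,x)\le\Phi(V)/R^2$.*

*Proof.* For (a), the term $k=0$ equals 1. Since $R\ge e$, we also have $\sum_{k\le d}w_k\le R^{2d}e^d\le R^{3d}$.

For (b), a tuple $Z$ shattered by either restriction is shattered by $V$. If both restrictions shatter $Z$, then $V$ shatters $(Z,x)$, which is impossible when $Z$ has length $d$. Take expectations and sum with weights $w_k$.

For (c), the expectation equals $\sum_{k<d}w_k\rho_{k+1}(V)$, and $w_k/w_{k+1}=(k+1)/(dR^2)\le R^{-2}$ for $k<d$. ∎

**Lemma 5.3 (Abstention error).** $\mathbb E[\mathsf{Abs}]\le3dL+2T/R$.

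*Proof.* Divide the rounds into epochs as follows. If $U$ is the version space at the start of the current epoch, the next epoch begins at the first round $t$ with $\Phi(V_t)<\Phi(U)/R$. Every $V_t$ contains $f^\star$, so by Lemma 5.2(a) the epoch changes at most $3d$ times.

If the learner abstains in round $t$ of an epoch that started with $U$, then
$$\Psi(U,x_t)\ge\Psi(V_t,x_t)\ge\frac{\Phi(V_t)}2\ge\frac{\Phi(U)}{2R}.$$
So all abstentions of the epoch lie in the set $C(U)=\{x:\Psi(U,x)\ge\Phi(U)/(2R)\}$. By Lemma 5.2(c) and Markov's inequality, $\mathcal D(C(U))\le2/R$.

We may defer drawing each $z_i$ until the round in which a player first sees it. The epoch of that round and its set $C(U)$ are determined before this draw. Hence $z_i$ is drawn and abstained on within the same epoch with probability at most $2/R$. Summing over $i\le T$ gives $2T/R$.

Any other clean abstention is on an example that had been drawn, but not released, when the epoch changed. There are at most $L$ such examples per change. ∎

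*Proof of Theorem 5.1.* On a mistake, the true label has the smaller restricted potential. By Lemma 5.2(b),
$$\Phi(V_{t+1})\le\tfrac12\big(\Phi(V_t)+\Psi(V_t,x_t)\big)\le\tfrac34\Phi(V_t).$$
Lemma 5.2(a) now gives $\mathsf{Mis}\le3d\log R/\log(4/3)\le11d\log R$. The abstention bound follows from Lemma 5.3, since $2T/R\le d$. ∎

## 6 Lower Bounds by Hiding Clean Examples

We now show that the term $dL$ is necessary and cannot be exchanged for a small number of mistakes.

**Theorem 6.1.** *Let $2\le d\le T$ and $L\ge0$. Put $k=\max\{1,\lfloor d/11\rfloor\}$ and $p=\min\{1,\ L/\lceil T/k\rceil\}$. There are a class of VC dimension at most $d$, a marginal, and a randomized adversary with lookahead $L$ against which every learner satisfies*
$$\mathbb E[\mathsf{Abs}]=p\Big(\frac T2-\mathbb E[\mathsf{Mis}]\Big).\tag{1}$$
*The adversary ignores the learner's predictions.*

Since $d/22\le k\le T$, we have $p\ge\min\{1,dL/(44T)\}$. Equation (1) has three consequences.

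- Every learner has $\mathbb E[\mathsf{Error}]\ge pT/2\ge\min\{T/2,\ dL/88\}$. For $L\ge T$, its expected error is exactly $T/2$.
- If $\mathbb E[\mathsf{Mis}]\le T/4$, then $\mathbb E[\mathsf{Abs}]\ge\min\{T/4,\ dL/176\}$.
- Already for $d=2$ and $L=1$, a learner with $o(T)$ expected mistakes has $\mathbb E[\mathsf{Abs}]=\frac12-o(1)$. For $L=0$, by contrast, $O(d\log(T/\delta))$ mistakes suffice for $\mathbb E[\mathsf{Abs}]\le2\delta$ [BEGNY26].

### 6.1 Decoy Processes

The adversary will use a sequence whose labels are unpredictable and whose negative examples form an i.i.d. sample independent of the target.

**Definition 6.2 (Decoy process).** A *decoy process* of length $n$ for $\mathcal D$ consists of a random hypothesis $f$ and a random sequence $(x_1,y_1),\ldots,(x_n,y_n)$ such that:

1. Almost surely, $\mathcal D(\{x:f(x)=1\})=0$, and $f(x_t)=1$ whenever $y_t=1$.
2. Each $y_t$ is a uniform bit conditional on $x_1,y_1,\ldots,x_{t-1},y_{t-1},x_t$.
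3. Conditional on $f$ and $y_1,\ldots,y_n$, the points $(x_t:y_t=0)$ are i.i.d. from $\mathcal D$.

**Lemma 6.3.** *Consider a decoy process of length $n$, and let $kn\ge T$. Suppose that $\mathcal F$ almost surely contains the pointwise maximum of $k$ independent copies of $f$. Then an adversary with lookahead $L$, ignoring the learner's predictions, enforces (1) with $p=\min\{1,L/n\}$.*

*Proof.* The adversary plans $k$ phases of $n$ rounds each and stops after round $T$. Independently for each phase $j$, it draws the hypothesis $f_j$ and the labels of a decoy process. It commits to $f^\star=\max_jf_j$. In each phase it also *marks* a uniformly random set of $\min\{L,n\}$ rounds, independently of everything else.

At the start of a phase, it fills in the points of that phase.

- The marked negative rounds receive the next clean examples, in order. There are at most $L$ of these, so all are visible.
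- The other negative rounds receive the adversary's own independent draws from $\mathcal D$.
- The positive points are drawn from their conditional law in the decoy process, given $f_j$, the labels and the negative points.

It releases the clean examples in their assigned rounds and injects all other points.

By property 3, conditional on the marks, the phases are independent copies of the decoy process. In particular, the marks are independent of the labeled sequence. Positive points are accepted by $f^\star$. A negative point has law $\mathcal D$ given $f_1,\ldots,f_k$, so by property 1 it is almost surely rejected by $f^\star$. Thus all labels are correct.

Let $q_t=\Pr[\hat y_t=\bot]$. By property 2, round $t$ is a mistake with probability $(1-q_t)/2$. It is a clean abstention exactly when the learner abstains, $y_t=0$, and the round is marked. This has probability $pq_t/2$. Summing over $t$ gives (1). ∎

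### 6.2 Overlap Classes

Let $\mathcal X$ consist of the infinite sequences $x=x(1)x(2)\cdots$ of distinct symbols from $[0,1]$. Under $\mathcal D$, the symbols are independent and uniform. A *word* is a finite nonempty sequence of distinct symbols. For a word $s$, define
$$f_s(x)=\mathbf 1[\text{some nonempty suffix of }s\text{ is a prefix of }x].$$
The class $\mathcal O_k$ consists of the functions $\max_{s\in S}f_s$, where $S$ is a set of at most $k$ words, no two of which share a symbol.

**Lemma 6.4.** $\mathrm{VCDim}(\mathcal O_k)<11k$, *and* $\mathrm{VCDim}(\mathcal O_1)\le6$.

*Proof.* Fix $Y\subseteq\mathcal X$ of size $m$, and let $A(s)=\{x\in Y:f_s(x)=1\}$. Given $S$, discard the words with $A(s)=\emptyset$. Replace each remaining word by its longest suffix that is a prefix of a member of $Y$. This preserves $A(s)$ and keeps the words disjoint. Each word now has the form $x(1)\cdots x(\ell)$ with $x\in Y$, and different words use different points $x$.

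Fix $x\in Y$ and let $\ell$ increase. A point $x'$ can belong to $A(x(1)\cdots x(\ell))$ only if $x'(1)=x(a)$ for some $a\le\ell$. This index $a$ is unique. The point $x'$ enters the set at $\ell=a$, and it leaves permanently at the first mismatch, if there is one.

Let $\nu(x,\ell)$ count all entries and exits at positions up to $\ell$. Then $x$ and $\nu(x,\ell)$ determine $A(x(1)\cdots x(\ell))$. Since $x$ itself enters at position 1,
$$1\le\nu(x,\ell)\le2\,\big|\{x'\in Y:\ x'(1)\in\{x(1),\ldots,x(\ell)\}\}\big|.$$
The words share no symbol, so their values of $\nu$ sum to at most $2m$.

A labeling of $Y$ is therefore determined by $j\le k$ points of $Y$ and $j$ positive integers with sum at most $2m$. For $m\ge k$, the number of labelings is at most
$$\sum_{j=0}^k\binom mj\binom{2m}j\le\Big(\frac{2e^2m^2}{k^2}\Big)^k.$$
For $m=11k$, the right side is $(242e^2)^k<2^{11k}$. For $k=1$ and $m=7$, the left side is $99<2^7$. ∎

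The decoy process is a binary search for the end of the target word inside a long random string.

**Lemma 6.5.** *For every $n$, there is a decoy process of length $n$ whose hypothesis is $f_s$, where $s$ is a word of random length with independent uniform symbols.*

*Proof.* Draw independent uniform symbols $W_0,\ldots,W_{2^n-1}$ and independent uniform bits $y_1,\ldots,y_n$. Put
$$\theta=\sum_{t=1}^ny_t2^{n-t},\qquad s=W_0W_1\cdots W_\theta.$$
The bits $y_1,\ldots,y_{t-1}$ confine $\theta$ to an interval of $2^{n-t+1}$ integers. Let $B_t$ be its upper half, so that $y_t=1$ exactly when $\theta\in B_t$. Let $x_t$ consist of the symbols $(W_i)_{i\in B_t}$ in order, followed by an infinite tail of fresh uniform symbols.

If $y_t=1$, then $W_{\min B_t}\cdots W_\theta$ is both a suffix of $s$ and a prefix of $x_t$. Also, $f_s$ accepts only sequences whose first symbol occurs in $s$, and these form a null set. This proves property 1.

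The points $x_1,\ldots,x_t$ depend only on $W$, the tails and $y_1,\ldots,y_{t-1}$. This proves property 2.

If $y_t=0$, then $\theta$ and all later blocks lie to the left of $B_t$. So the blocks of the negative rounds are disjoint from each other and from $\{0,\ldots,\theta\}$. Given the labels and $s$, the negative points are made of disjoint collections of independent uniform symbols. This proves property 3. ∎

**Remark 1.** The single pair $(\mathcal O_1,\mathcal D)$ works for every horizon. The construction also has a finite version. Truncate sequences to length $2^n$, use a finite alphabet, and let $\mathcal D$ be uniform on sequences without repetition. Lemma 6.4 is unchanged. As the alphabet grows, the finitely many symbols drawn in the experiment are distinct with probability tending to 1. Hence (1) holds up to an arbitrarily small additive error.

### 6.3 A Class of VC Dimension 2

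To reach dimension 2, we let each point contain complete copies of the points that may follow it. The target must recognize the positive points while remaining independent of the negative points stored inside them. We achieve this with Shamir's secret sharing [Sha79]: one share reveals nothing about what a point stores, while two shares determine the point.

**Domain.** Fix $n\ge2$ and let $\Lambda=\{0,\ldots,n\}\times\{1,\ldots,n\}$. An *address* is a finite, possibly empty, string over $\Lambda$. Choose a finite field $K$ with distinct elements $\gamma_P$, one for each $P\subseteq\{0,\ldots,n\}$. Give the vector space $G=K^{\mathbb N}$ its uniform product measure.

A point $x\in\mathcal X$ is an infinite tree with an entry from $G$ at every address, all entries being distinct. Under $\mathcal D$, the entries are independent and uniform, and hence almost surely distinct. Write $x[\alpha]\in\mathcal X$ for the subtree at address $\alpha$.

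Let $a(x)\in G$ be the root entry. Let $b(x)\in G$ list the countably many field elements in all the other entries, in a fixed order. The pair $(a(x),b(x))$ determines $x$.

For $0\le t\le n$, *row $t$* of $x$ is the tuple of subtrees $r_t(x)=(x[(t,u)])_{u=1}^n$. There are at least three rows. Because entries are distinct,
$$r_t(x[\alpha])=r_t(x[\alpha'])\ \text{ for some }t\quad\Longrightarrow\quad\alpha=\alpha'.\tag{2}$$

**Hypotheses.** For a nonempty set $P=\{t_1<\cdots<t_m\}\subseteq\{0,\ldots,n\}$ and $1\le j\le m$, put
$$P_j=\{t_j,\ldots,t_m\},\qquad\alpha_j(P)=(t_1,t_2)(t_2,t_3)\cdots(t_{j-1},t_j),$$
where $\alpha_1(P)$ is empty. Define
$$\kappa_P(x)=\Big(P,\ \ a(x)+\gamma_P\,b(x),\ \ (r_t(x))_{t\ne\min P}\Big),\qquad \tau_P(x)=\Big(\kappa_{P_j}\big(x[\alpha_j(P)]\big)\Big)_{j=1}^m.$$
We call the middle component of $\kappa_P(x)$ a *share*, and the sequence $\tau_P(x)$ a *tag* of $x$. The suffix of $\tau_P(x)$ starting at position $j$ is the tag $\tau_{P_j}(x[\alpha_j(P)])$.

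For each tag $\tau$ of a point of $\mathcal X$, let
$$h_\tau(x)=\mathbf 1[\text{some nonempty suffix of }\tau\text{ is a tag of }x].$$
Let $\mathcal H_n$ be the class of these functions.

**Definition 6.6 (Attachment).** A point $x'$ *attaches* to $x$ at $(P,j)$ if $\tau_{P_j}(x')=\tau_{P_j}(x[\alpha_j(P)])$. The *address* of the attachment is $\alpha_j(P)$.

In this case $x'$ and $x[\alpha_j(P)]$ agree in every row except possibly row $t_j$, which we call the *exceptional* row.

Attachments describe which points are accepted together. Suppose that $\tau_P(x)$ is a suffix of $\tau$. Then $h_\tau$ accepts $x'$ through a suffix of length at most $|P|$ exactly when $x'$ attaches to $x$ at some $(P,j)$. That suffix is strictly shorter than $\tau_P(x)$ exactly when the address is nonempty.

**Lemma 6.7.** *Let $x,x'\in\mathcal X$.*

*(a) All attachments of $x'$ to $x$ have the same address.*

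*(b) If $x'$ attaches to $x$ at $(P,j)$ and at $(P',j')$ with $P\ne P'$, then $x'=x[\alpha_j(P)]$.*

*(c) If $x'$ attaches to $x$ and $x$ attaches to $x'$, then both addresses are empty.*

*Proof.* (a) Let $\alpha,\alpha'$ be the addresses of two attachments. Each of $x[\alpha]$ and $x[\alpha']$ agrees with $x'$ outside one row. They therefore agree with each other in some row, and (2) applies.

(b) By (a), the attachments have a common address $\alpha$. It follows that $j=j'$ and $P\setminus P_j=P'\setminus P'_j$, so $P_j\ne P'_j$. The equation
$$a(x')+\gamma\, b(x')=a(x[\alpha])+\gamma\, b(x[\alpha])$$
thus holds for two different values of $\gamma$. Subtracting gives $b(x')=b(x[\alpha])$, and then $a(x')=a(x[\alpha])$.

(c) Let $x'$ attach to $x$ with address $\alpha$ and exceptional row $t$. Let $x$ attach to $x'$ with address $\alpha'$ and exceptional row $t'$.

If $\alpha'$ is empty, then each of $x$ and $x[\alpha]$ agrees with $x'$ outside one row, so $\alpha$ is empty by (2). The same holds with the roles reversed.

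Suppose both addresses are nonempty. Their first letters lie in rows $t_1<t$ and $t_1'<t'$, respectively. We cannot have both $t_1'=t$ and $t_1=t'$, so by symmetry assume $t_1'\ne t$. Then $x'$ and $x[\alpha]$ agree in row $t_1'$, which gives $x'[\alpha']=x[\alpha\alpha']$. But $x$ agrees with $x'[\alpha']$ in some row, contradicting (2). ∎

**Lemma 6.8.** $\mathrm{VCDim}(\mathcal H_n)\le2$.

*Proof.* Suppose that three points are shattered. Take a hypothesis accepting all three, and name them $x,x',x''$ in nonincreasing order of the lengths of the suffixes that accept them. Then $x'$ and $x''$ attach to $x$ at $(P,j)$ and $(P,\ell)$, respectively, for some $P$ and $j\le\ell$.

Take a hypothesis that accepts $x$ and $x'$ but rejects $x''$. By Lemma 6.7(c), the suffix accepting $x$ is at least as long as the one accepting $x'$. So this hypothesis has a suffix $\tau_{P'}(x)$, and $x'$ attaches to $x$ at some $(P',j')$. Since $x''$ is rejected, $P'\ne P$. Lemma 6.7(b) gives $x'=x[\alpha_j(P)]$.

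Now take any hypothesis that accepts $x$ and $x''$. In the same way, it has a suffix $\tau_{P''}(x)$, and $x''$ attaches to $x$ at some $(P'',\ell'')$. By Lemma 6.7(a), $\alpha_{\ell''}(P'')=\alpha_\ell(P)$. Taking the first $j-1$ letters gives $\alpha_j(P'')=\alpha_j(P)$. Thus $x'=x[\alpha_j(P'')]$, so $x'$ attaches to $x$ at $(P'',j)$ and is accepted too. The labeling $(1,0,1)$ is therefore not realized, a contradiction. ∎

**Lemma 6.9.** *There is a decoy process of length $n$ whose hypothesis lies in $\mathcal H_n$.*

*Proof.* Draw $x_0\sim\mathcal D$ and independent uniform bits $y_1,\ldots,y_n$, and put $y_0=1$. For $u=1,\ldots,n$, set
$$x_u=x_t[(t,u)],\qquad\text{where }t\text{ is the largest index below }u\text{ with }y_t=1.$$
Let $P=\{t:y_t=1\}=\{0=t_1<\cdots<t_m\}$, and abbreviate $\alpha_j=\alpha_j(P)$. Then $x_{t_j}=x_0[\alpha_j]$. Take $f=h_\tau$ with $\tau=\tau_P(x_0)$.

Each $x_{t_j}$ is accepted through the suffix of $\tau$ starting at position $j$. Every accepted point has a row equal to one of the finitely many rows recorded in $\tau$, so the accepted set is null. This proves property 1. Property 2 holds because $x_1,\ldots,x_u$ depend only on $x_0$ and $y_1,\ldots,y_{u-1}$.

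For property 3, condition on the labels and put $t_{m+1}=n+1$. The addresses $\alpha_1,\ldots,\alpha_m$ form a path from the root of $x_0$. Consider two families of subtrees:

- the negative points, which sit at addresses $\alpha_j(t_j,u)$ with $t_j<u<t_{j+1}$;
- the subtrees recorded in $\tau$, which sit at addresses $\alpha_j(t,u)$ with $t\ne t_j$.

Here $\alpha_j(t,u)$ denotes $\alpha_j$ followed by the letter $(t,u)$. These addresses are distinct children of path nodes, and none lies on the path. So the subtrees are disjoint, and they are independent with law $\mathcal D$.

The rest of $\tau$ consists of the sets $P_j$, which are fixed by the labels, and the shares
$$\sigma_j=a(x_{t_j})+\gamma_{P_j}\,b(x_{t_j}).$$
Fix all entries off the path, and expose the path entries from the bottom up. When $a(x_{t_j})$ is exposed, $b(x_{t_j})$ and $\sigma_{j+1},\ldots,\sigma_m$ are already determined. So $\sigma_j$ is conditionally uniform on $G$. Hence $(\sigma_1,\ldots,\sigma_m)$ is independent of all entries off the path. It follows that the negative points are i.i.d. from $\mathcal D$ given $\tau$ and the labels. ∎

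### 6.4 Putting the Bounds Together

*Proof of Theorem 6.1.* Let $n=\lceil T/k\rceil$. If $k=1$, use $\mathcal H_n$, with Lemmas 6.8 and 6.9. If $k\ge2$, use $\mathcal O_k$, with Lemmas 6.4 and 6.5. In the latter case, $k$ independent target words almost surely share no symbol, so the maximum of their hypotheses lies in $\mathcal O_k$. In both cases the VC dimension is at most $d$, and Lemma 6.3 gives (1). ∎

*Proof of Theorem 3.1.* The upper bounds follow from Theorems 4.1 and 5.1, together with $\mathsf{Error}\le T$. For $d\ge2$, Theorem 6.1 gives $\mathcal E(d,L,T)\ge\min\{T/2,\ dL/88\}$.

The logarithmic term is the classical i.i.d. lower bound (see [HLW94]), whose proof we recall. Let $\mathcal D$ be uniform on $\{1,\ldots,d\}\times[0,1]$. Let $f^\star(j,v)=\mathbf 1[v\le\theta_j]$, with independent uniform thresholds $\theta_j$. This class has VC dimension $d$. The adversary never injects, so abstaining is no better than guessing.

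Suppose that $N$ of the first $t$ examples have first coordinate $j$. Then $\theta_j$ is conditionally uniform on an interval of expected length $2/(N+2)$. Any prediction on a uniform point of this interval errs with probability at least $1/4$. By Jensen's inequality, round $t+1$ has expected cost at least $1/(2(t/d+2))$. Summing over $t$,
$$\mathcal E(d,L,T)\ge\frac d2\log\Big(1+\frac T{2d}\Big)=\Omega\big(d\log(eT/d)\big).$$
This settles $d=1$. For $d\ge2$, take the larger of the two lower bounds. ∎

**Remark 2.** Theorem 3.1 does not depend on the queue formulation. Suppose instead that nature draws one example for each round, and that the adversary sees those for rounds $t,\ldots,t+L-1$ before deciding whether to overwrite round $t$. Both upper-bound proofs apply unchanged. For the lower bound with $L\ge2$, use $k$ phases of length $L$ in Lemma 6.3 and overwrite exactly the positive rounds. This forces expected error at least $\min\{T,kL\}/2$. For $L\le1$, the logarithmic term dominates.

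## 7 Discussion and Future Directions

The guarantee of [GHMS23] for all VC classes depends on the secrecy of future clean examples. That dependence is gradual: a lookahead of $O(\log(eT/d))$ changes the minimax error by only a constant factor, and beyond that the error grows linearly in $L$ until it is of order $T$. Several questions remain.

**Classes that resist lookahead.** Our rates are worst-case over classes of a given VC dimension. Which classes have logarithmic error under unlimited lookahead for every known marginal? Theorem 4.1 places all classes of dimension 1 in this family.

**Size of the domain.** In the finite version of the overlap construction, examples have length exponential in the length of a phase. The dimension-2 construction uses an infinite domain, and we do not know whether it has a finite counterpart. More generally, what is the price of lookahead when examples have $b$ bits?

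**Restricted adversaries.** Our adversary copies parts of clean examples exactly. It would be interesting to determine the price of a preview that is noisy, or that reveals only a few bits of each waiting example.
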